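# THE ORDER OF DEGENERACY OF GIBBS SAMPLERS FOR NON-IDENTIFIED MODELS, WITH AN APPLICATION TO A CUMULATIVE LINK MODEL

Claude

*Autonomous unpublished manuscript*

When the data identify only a function of the parameter, the posterior distribution concentrates near a manifold, the identified set. We study the mixing time of random-scan Gibbs samplers for such posteriors as the sample size $n$ grows. We work in fixed dimension, from warm starts, and under a Bernstein-von Mises type condition. If the identified set is connected, the mixing time is $O(n)$. It is bounded if the likelihood-preserving block moves satisfy a Lie bracket condition on a connected open set of full measure. For a generic parametrization with a connected identified set, this happens as soon as every block has more coordinates than the identified parameter. For reversible procedures with regular steps of size $n^{-1/2}$, we obtain a diffusion limit on the identified set, under a condition excluding boundary effects. Finally, we consider a cumulative probit model whose $a\times b$ coefficient matrix, of true rank $a\le b$, is factorized with inner dimension $k>a$ under normal priors. Its mixing time has exact order $n$, $n/\log n$, $n^{1/2}$ or $1$ according as $k\le b-2$, $k=b-1$, $k=b$ or $k>b$.

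*Key words and phrases:* Degeneracy, diffusion limit, Gibbs sampler, identifiability, matrix factorization, probit model.

## 1. Introduction

The cumulative link model (McCullagh (1980)) is a standard model for an ordinal response $y\in\{1,\dots,c\}$. With a probit link and a matrix covariate $X\in\mathbb R^{a\times b}$, it is

$$
P(y\le j\mid X)=\Phi(\alpha_j+\operatorname{tr}(X^tW)),\qquad 0=\alpha_1<\dots<\alpha_{c-1}<\alpha_c=\infty. \tag{1.1}
$$

Bayesian computation for (1.1) often involves parameters that the data cannot identify. Working parameters are added to accelerate the data-augmentation (DA) procedure of Albert and Chib (1993); see Liu and Wu (1999). For rating data, one writes $W=UV^t$ and updates the two factors separately (Paquet *et al.* (2012)).

Kamatani (2014b) compared Monte Carlo strategies for the cumulative probit model by asking which smooth functions of the parameter are frozen during one step when $n$ is large. A parameter expansion leaves a ratio of thresholds frozen, while a suitable hybrid of several moves leaves nothing frozen. He noted that this non-degeneracy property was not yet well understood. Here we ask how the presence or absence of frozen functions affects the mixing time when the unidentified parameters are kept in the state of the chain.

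A small example shows what can happen. Let $u,v\in\mathbb R^2$ have standard normal priors, and let $y$ be binary with

$$
P(y=1)=\Phi(F(u,v)),\qquad F=u_1+u_2+v_1+v_2\quad\text{or}\quad F=u_1v_1+u_2v_2. \tag{1.2}
$$

Suppose that the true value of $F$ is not zero, and run the Gibbs sampler with blocks $u$ and $v$. At each point of the identified set, the two models have the same Fisher information up to linear changes within the blocks. Hence a normal approximation cannot distinguish them. Nevertheless, the first sampler needs order $n$ iterations, and the second needs a bounded number.

For identified regular models, the large-sample behavior of Gibbs samplers is described by normal approximation (Sahu and Roberts (1999), Kamatani (2014a), Ascolani and Zanella (2024)). The difficulties caused by non-identifiability are discussed by Gelfand and Sahu (1999) and Gustafson (2015), and Au *et al.* (2023) design a sampler to avoid them. The closest rigorous results that we know concern flat ridges. Gerencsér (2019) found the order of the mixing time for a Gibbs sampler near the diagonal of a square, and Beskos *et al.* (2018) proved a diffusion limit for random-walk Metropolis near a linear manifold. Kamatani (2013) obtained a diffusion limit for DA in a simple mixture model. Larsson (2026) studies Langevin dynamics near the zero set of an analytic potential.

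We treat general smooth identified sets. All results are for fixed dimension, for warm or stationary starts, and under Assumption A below.

1. If the identified set is connected, every random-scan block Gibbs sampler mixes in $O(n)$ steps (Theorem 2.1).
2. A Lie bracket condition, holding on a connected open set of full measure, reduces this to $O(1)$ (Theorem 2.2). For connected identified sets, it holds generically when each block is larger than the identified parameter (Theorem 2.3). Thus the slow mixing of linear models is exceptional among over-parametrized ones.
3. Procedures with regular steps of size $n^{-1/2}$ have exact order $n$ on a connected identified set. Under a density condition on the limiting Dirichlet form, they converge to a diffusion on that set (Theorem 2.4).
4. For (1.1) with $W=UV^t$, normal priors, a true matrix of full rank and inner dimension above that rank, we find the exact order in every case. There are four regimes (Theorem 3.1).

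Several tools are borrowed. The passage from Dirichlet forms to mixing times uses weak Poincaré inequalities (see Andrieu *et al.* (2026)). The bracket condition is that of Hörmander, in the form used for Radon transforms by Christ *et al.* (1999). Random walks along such vector fields were studied by Lebeau and Michel (2015). The genericity argument follows ideas of Lobry (1972) and Tougeron (1972). The diffusion limit uses a variational formula of the type in Kipnis and Varadhan (1986) and a two-scale argument as in Allaire (1992).

Section 2 contains the general theory. Section 3 treats the cumulative probit model, and Section 4 discusses the scope of the results.

## 2. Degeneracy along the identified set

In this section the sequence of observations is fixed, $\varepsilon=n^{-1/2}$, and all statements are for large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend neither on $n$ nor on the bounded measurable function $f$ under consideration.

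### 2.1. The setting and the order

Let $\Theta\subset\mathbb R^d$ be open, and let $\pi_n$ be the posterior density. The identified parameter is a smooth map $F:\Theta\to\mathbb R^q$, with $m=d-q\ge1$. For an estimator $\hat\eta_n\to\eta^*$, put

$$
h=h_n(\theta)=\varepsilon^{-1}(F(\theta)-\hat\eta_n).
$$

A *tube* is a set $\{\theta\in K:|h|\le R\}$, where $K\subset\Theta$ is compact and $K,R$ do not depend on $n$.

**ASSUMPTION A.**

- (i) The identified set $\mathcal M=F^{-1}(\eta^*)$ is nonempty, and $J_p=dF(p)$ has rank $q$ for every $p\in\mathcal M$.
- (ii) Uniformly on each tube, $\varepsilon^q\pi_n(\theta)=(1+o(1))\lambda(\theta)\gamma(h)$. Here $\lambda$ is continuous and positive, and $\gamma$ is the density of $N(0,I^{-1})$ for a positive definite matrix $I$.
- (iii) For every $\delta>0$, some tube has $\pi_n$-probability at least $1-\delta$ for all large $n$.

Then $(\theta,h)$ converges in law to $\mu\otimes\gamma$, where $\mu$ has density $\lambda(p)\det(J_pJ_p^t)^{-1/2}$ on $\mathcal M$.

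Near $p\in\mathcal M$, choose a smooth $\mathbb R^m$-valued map $x$ such that $(x,F)$ is a chart. A *cell at $p$* is a subset $\{x\in O,\ |h|<R\}$ of this chart, where $R\ge 1$ and the *base* $O$ is a small ball around $x(p)$. In the coordinates $(x,h)$, the density of $\pi_n$ on a cell converges uniformly to a function bounded away from zero and infinity. Each tube is covered by finitely many cells.

Let $E_1,\dots,E_L$ be linear subspaces that span $\mathbb R^d$. We call them blocks, and consider the hybrid procedure

$$
P_n=\frac1L\sum_{l=1}^LP_{n,l}.
$$

Each $P_{n,l}$ is a $\pi_n$-reversible, positive semi-definite Markov kernel that moves $\theta$ within $\theta+E_l$. For a stationary step $(\theta_0,\theta_1)$, the Dirichlet form is

$$
\mathcal E_n(f)=\langle f,(1-P_n)f\rangle=\tfrac12\mathbb E[(f(\theta_1)-f(\theta_0))^2].
$$

Unmarked inner products and norms of functions are those of $L^2(\pi_n)$. The *Gibbs sampler* is the case where $P_{n,l}=Q_l$ is the conditional expectation given $\theta \bmod E_l$. Then

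$$
\mathcal E_n(f)=\frac1L\sum_l\|f-Q_lf\|^2. \tag{2.1}
$$

**DEFINITION 2.1 (Order).** *Let $t_n(B,\delta)$ be the first time at which the total variation distance to $\pi_n$ is at most $\delta$ for every initial law bounded by $B\pi_n$. Let $r_n\ge1$. The procedure has order at most $r_n$ if $t_n(B,\delta)=O(r_n)$ for all $B\ge1$ and $\delta>0$. It has exact order $r_n$ if, in addition, $t_n(2,\delta)\gtrsim r_n$ for some $\delta>0$.*

If $|f|\le1$ and $\pi_n f=0$, starting from $(1+f)\pi_n$ shows that $\langle f,P_n^tf\rangle\le2\delta$ for $t\ge t_n(2,\delta)$. Hence order at most $r_n$ implies that stationary averages over $N_n$ iterations are consistent whenever $N_n/r_n\to\infty$. In particular, order $1$ implies consistency in the sense of Kamatani (2014a).

**LEMMA 2.1 (Criteria for the order).** *Suppose Assumption A.*

- (i) *Let $\mathcal M_0\subset\mathcal M$ be open and connected, with $\mu(\mathcal M_0)=1$. Suppose that each $p\in\mathcal M_0$ has a base such that every cell $C$ with that base satisfies*
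$$
\inf_{s\in\mathbb R}\int_C(f-s)^2d\pi_n\lesssim r_n\mathcal E_n(f). \tag{2.2}
$$
*Then the order is at most $r_n$.*
- (ii) *If a bounded continuous function $\varphi$ is not constant on $\mathcal M$ and $\mathcal E_n(\varphi)\lesssim1/r_n$, then $t_n(2,\delta)\gtrsim r_n$ for some $\delta>0$.*

PROOF. (i) Fix $\delta>0$. Choose finitely many of the cells so that their bases have a connected union in $\mathcal M$ and the cells together have probability at least $1-\delta$. If two bases meet, the cells overlap in a set whose probability is bounded below. Their optimal constants in (2.2) then differ by $O((r_n\mathcal E_n(f))^{1/2})$. Therefore, for $0\le f\le B$,

$$
\operatorname{Var}_{\pi_n}(f)\le C_\delta r_n\mathcal E_n(f)+\delta B^2.
$$

Let $f_0\le B$ be the initial density relative to $\pi_n$, and let $f_t=P_n^tf_0$. Since $(1-s)s^{2t}\le1/t$ on $[0,1]$, we have $\mathcal E_n(f_t)\le B/t$. The total variation distance is at most $\operatorname{Var}_{\pi_n}(f_t)^{1/2}$. Take $\delta$ small, and then take $t$ to be a large multiple of $r_n$.

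(ii) Put $g=(\varphi-\pi_n\varphi)/(2\sup|\varphi|)$ and start from $(1+g)\pi_n$. Twice the distance at time $t$ is at least

$$
\langle g,P_n^tg\rangle\ge\|g\|^2-t\mathcal E_n(g),
$$

and $\|g\|$ has a positive limit. $\square$

### 2.2. A general upper bound

Consider the following property. For every tube $T$, every $l$, and uniformly for $v$ in bounded subsets of $E_l$,

$$
\int_T(f(\theta+\varepsilon v)-f(\theta))^2d\pi_n\lesssim\mathcal E_n(f). \tag{2.3}
$$

The Gibbs sampler satisfies (2.3). Indeed, the increment is unchanged when $f$ is replaced by $f-Q_lf$, and $T+\varepsilon v$ lies in a larger tube, on which $\pi_n\asymp\varepsilon^{-q}$. So (2.1) applies.

**LEMMA 2.2 (Separation of the fast coordinate).** *Suppose Assumption A and (2.3). For each base $O$ and each $f$, there is a smooth function $\bar f$ on $O$, with $|\bar f|\le\sup|f|$, such that every cell $C$ with this base satisfies*

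$$
\int_C(f-\bar f(x))^2d\pi_n+\varepsilon^2\int_O|\nabla\bar f|^2dx\lesssim\mathcal E_n(f). \tag{2.4}
$$

PROOF. The blocks span $\mathbb R^d$, so telescoping extends (2.3) to bounded $v\in\mathbb R^d$. Two points $(x,h)$ and $(x',h')$ with $|x-x'|\le\varepsilon$ and $|h|,|h'|\le R$ are at distance $O(\varepsilon)$ in $\Theta$. Integrating over $v$ in a large ball and changing variables gives

$$
\varepsilon^{-m}\int_{x\in O,\ |x'-x|\le\varepsilon,\ |h|,|h'|\le R}(f(x,h)-f(x',h'))^2\,dx\,dx'\,dh\,dh'\lesssim\mathcal E_n(f).
$$

Let $\varrho$ be a smooth probability density supported in the unit ball of $\mathbb R^m$. Define $\bar f(x)$ by averaging $f(x',h')$ against $\varepsilon^{-m}\varrho((x-x')/\varepsilon)$ in $x'$, and uniformly over $|h'|<1$. Jensen's inequality bounds the first term of (2.4). Since $\int\nabla\varrho=0$, we may subtract $f(x,h)$ inside the integral for $\varepsilon\nabla\bar f(x)$. Schwarz's inequality then bounds the second term. $\square$

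**THEOREM 2.1 (Order at most $n$).** *Suppose Assumption A. Let $P_n$ be the Gibbs sampler, or any hybrid procedure satisfying (2.3).*

- (i) *If $\mathcal M$ is connected, the order is at most $n$.*
- (ii) *The identified parameter is sampled consistently. That is, for every bounded continuous $\psi$ and every $N_n\to\infty$, the stationary chain satisfies*
$$
\frac1{N_n}\sum_{t<N_n}\psi(h_n(\theta_t))\to\int\psi(h)\gamma(h)\,dh\quad\text{in probability.}
$$

PROOF. The Poincaré inequality on the ball $O$ and (2.4) give (2.2) with $r_n=n$. This proves (i).

For (ii), we may assume $|\psi|\le1$ and $\int\psi\gamma=0$. Put $f=\psi(h)$ and $u=P_n^tf$. Then $|u|\le1$ and $\mathcal E_n(u)\le1/t$. Take a tube of probability at least $1-\delta$, with $\gamma(|h|>R)\le\delta$. Cover it by finitely many cells, and take a continuous partition of unity in $\theta$.

On each cell, replacing $u$ by $\bar u(x)$ changes the contribution to $\langle f,u\rangle$ by $O(t^{-1/2})$. The density on the cell converges uniformly to a product of a function of $x$ and $\gamma(h)$, and $|\int_{|h|\le R}\psi\gamma|\le\delta$. Hence

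$$
\limsup_n\,\langle f,P_n^tf\rangle\le2\delta+C_\delta t^{-1/2}.
$$

The quantity $\langle f,P_n^tf\rangle$ is nonnegative and non-increasing in $t$. So the mean square of the average tends to zero. $\square$

Thus slow mixing concerns functions of $\theta$ that are not identified.

### 2.3. Curvature and bounded mixing time

A smooth vector field $Y$, defined on an open subset of $\Theta$, is called *neutral* if $dF\,Y\equiv0$ and $Y$ takes all its values in one block $E_l$. Its flow changes only that block and leaves $F$ unchanged.

**DEFINITION 2.2 (Curved point).** *A point $p\in\mathcal M$ is curved if the neutral fields defined near $p$, together with their iterated Lie brackets, span the tangent space $T_p\mathcal M$.*

Near a curved point, a smooth function annihilated by all neutral fields is constant on $\mathcal M$. So the condition is an infinitesimal form of the absence of frozen functions.

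**THEOREM 2.2 (Bounded mixing time).** *Suppose Assumption A. If the curved points contain a connected open subset of $\mathcal M$ of $\mu$-measure one, then the Gibbs sampler has order $1$.*

PROOF. Let $p$ be curved. Fix finitely many neutral fields whose brackets span $T_p\mathcal M$. The flow $e^{tY}$ of each of them preserves $h$ and one of the functions $Q_lf$. For small $t$, its Jacobian is bounded above and below near $p$. Hence, on every cell $C$ with a sufficiently small base,

$$
\int_C(f\circ e^{tY}-f)^2d\pi_n\lesssim\|f-Q_lf\|^2\lesssim\mathcal E_n(f). \tag{2.5}
$$

The admissible range of $t$ does not shrink with $n$.

We use the following standard form of Chow's theorem (Krener (1974)). If the brackets of a family of vector fields span the tangent space of an $m$-dimensional manifold at $p$, then there are members $Y_1,\dots,Y_m$ and an arbitrarily small $t^0\in\mathbb R^m$ such that $t\mapsto\Xi_t(p)$ has rank $m$ at $t^0$, where

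$$
\Xi_t=e^{t_mY_m}\circ\dots\circ e^{t_1Y_1}.
$$

Put $\Psi_t=\Xi_{t^0}^{-1}\circ\Xi_t$. By telescoping, (2.5) holds for $\Psi_t$, uniformly for $t$ near $t^0$, after shrinking the base. Also, $\Psi_t$ preserves $F$, and $\Psi_{t^0}$ is the identity.

Apply the inverse function theorem with $\theta$ as a parameter. There is a base $O$ such that, for $x(\theta)\in O$ and $F(\theta)$ near $\eta^*$, the map $t\mapsto x(\Psi_t\theta)$ sends a fixed neighborhood of $t^0$ diffeomorphically onto a set containing $O$, with bounded Jacobian. Integrating over $t$ gives, for every $R$,

$$
\int_{|h|<R}\int_O\int_O(f(x,h)-f(x',h))^2dx\,dx'\,dh\lesssim\mathcal E_n(f).
$$

By (2.4), the same bound holds for $\bar f$. Using (2.4) once more gives (2.2) with $r_n=1$. $\square$

The next theorem shows that this condition is typical when the blocks are large.

**THEOREM 2.3 (Generic over-parametrization).** *Let $\mathbb R^d=E_1\oplus\dots\oplus E_L$, with $\dim E_l\ge q+1$ for every $l$. Fix $\eta^*$. There is a residual set of maps $F\in C^\infty(\Theta,\mathbb R^q)$, in the Whitney topology, with the following property: whenever $\mathcal M$ is connected and Assumption A holds, the Gibbs sampler has order $1$.*

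PROOF. Call a jet of $F$ *full* if its linear part maps every $E_l$ onto $\mathbb R^q$.

For each choice of $q+1$ coordinates in one block, take the vector field whose components are the signed $q\times q$ minors of the corresponding columns of $dF$. These fields are neutral. Near a point with a full jet, every neutral field is a smooth combination of them. So curvedness can be tested with these fields alone.

Their brackets of length at most $r$ are polynomials in the derivatives of $F$ of orders $1,\dots,r$. Let $Z_r$ be the algebraic set of $r$-jets for which these brackets span a space of dimension less than $m$. Let $Z_r^\circ$ be the set of full jets in $Z_r$. We claim that

$$
\operatorname{codim}Z_r^\circ\to\infty. \tag{2.6}
$$

First we show that every full $r$-jet has a curved extension. Represent the jet by a polynomial $F$ with $F(0)=0$ and linear part $\Lambda$. After linear changes within the blocks, $\Lambda\theta=z_1+\dots+z_L$, where $z_l\in\mathbb R^q$ consists of coordinates of block $l$. Let $s_l$ be one further coordinate of that block, and put

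$$
G=\sum_{l\ge2}\Gamma(s_l-s_1),\qquad\Gamma(t)=(t^{r+1},\dots,t^{r+q}).
$$

Eliminate $z_1$ on the level set of $\Lambda+G$. The neutral fields then include $\partial_{s_1}$, the fields

$$
\partial_{s_l}-\Gamma'(s_l-s_1)\cdot\partial_{z_l}\qquad(l\ge2),
$$

and the coordinate fields of all unused coordinates. Bracketing the displayed field $j$ times with $\partial_{s_1}$ gives $\pm\Gamma^{(j+1)}(0)\cdot\partial_{z_l}$ at the origin. These vectors span the $z_l$ directions, so the origin is curved for $\Lambda+G$.

Curvedness is an open condition on a finite jet. Thus the origin is curved for $\tau^{-1}F(\tau\,\cdot)+G$ when $\tau$ is small. By scaling, it is curved for $F+\tau G(\cdot/\tau)$, which has the prescribed $r$-jet.

Now $Z_{r+1}^\circ$ lies in the preimage of $Z_r^\circ$, so the codimensions are non-decreasing. Suppose that they are eventually constant. From then on, each irreducible component of least codimension of the Zariski closure of $Z_{r+1}^\circ$ is the whole preimage of such a component for $Z_r^\circ$. There are finitely many components, so one of them persists at all higher orders. It contains a full jet with no curved extension, a contradiction. This proves (2.6).

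Take $r$ with $\operatorname{codim}Z_r^\circ>d$, and split this semi-algebraic set into finitely many manifolds. Thom's theorem states that the maps whose jet is transverse to a given submanifold of the jet space form a residual set (Hirsch (1976), Chapter 3). Apply it to these manifolds, to $\{F=\eta^*\}$, and to the sets

$$
\{F=\eta^*,\ \operatorname{rank}(dF|_{E_l})=q-j\}\qquad(j\ge1).
$$

The last sets have codimension $q+j(\dim E_l-q+j)\ge q+2$.

For $F$ in the resulting residual set, every point of $\mathcal M$ with a full jet is curved. The other points form a closed set that is a finite union of submanifolds of codimension at least two in $\mathcal M$. Such a set is null and does not disconnect a connected manifold. Theorem 2.2 applies. $\square$

### 2.4. The diffusion limit

We now consider procedures that make only small steps. Write $\Delta=(\theta_1-\theta_0)/\varepsilon$.

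**ASSUMPTION B.**

- (i) Under $P_{n,l}(\theta,\cdot)$, apart from a possible atom at zero, $\Delta$ has a density $\kappa_{n,l}(\theta,\Delta)$ on $E_l$. There is a continuous positive function $\kappa_l$ such that $\kappa_{n,l}(\theta_n,\Delta_n)\to\kappa_l(p,h,\Delta)$ whenever $\theta_n\to p\in\mathcal M$, $h_n(\theta_n)\to h$ and $\Delta_n\to\Delta$.
- (ii) For every compact $K\subset\Theta$, the variables $1_K(\theta_0)\,n\min\{1,|\theta_1-\theta_0|^2\}$ are uniformly integrable under stationarity.

Define a measure on the pairs $(h,\Delta)$ by

$$
\omega_p=\frac1L\sum_l\gamma(h)\kappa_l(p,h,\Delta)\,dh\,d_l\Delta,
$$

where $d_l\Delta$ is Lebesgue measure on $E_l$. By Fatou's lemma, $\omega_p$ has mass at most one, and $\int|\Delta|^2d\omega_p$ is locally integrable in $p$.

Write $\partial\zeta(h,\Delta)=\zeta(h+J_p\Delta)-\zeta(h)$, and let $\mathcal G_p$ be the closure of $\{\partial\zeta:\zeta\in C_c^\infty(\mathbb R^q)\}$ in $L^2(\omega_p)$. This space contains $\partial\chi$ for every measurable $\chi$ with $\partial\chi\in L^2(\omega_p)$. To see this, truncate $\chi$, approximate the truncation boundedly and almost everywhere by smooth functions, and use dominated convergence.

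For a covector $\xi$ on $T_p\mathcal M$, with a linear extension $\tilde\xi$ to $\mathbb R^d$, set

$$
A_p(\xi)=\frac12\inf_{\zeta\in C_c^\infty(\mathbb R^q)}\int(\tilde\xi\cdot\Delta+\partial\zeta)^2d\omega_p. \tag{2.7}
$$

Two extensions differ by a linear function of $J_p\Delta$, so the choice does not matter.

The form $A_p$ is locally uniformly positive definite. Indeed, write a unit vector $v\in T_p\mathcal M$ as $\sum v_l$, with bounded $v_l\in E_l$. Start from $h$ uniform in a unit ball and make the steps $\Delta_l$ and $v_l-\Delta_l$ for $l=1,\dots,L$, where the $\Delta_l$ are independent and uniform in the unit balls of $E_l$. Each pair of position and step has law at most a constant times $\omega_p$. Since $J_pv=0$, the $2L$ values of $\tilde\xi\cdot\Delta+\partial\zeta$ add up to $\xi(v)$. Hence $\xi(v)^2\lesssim A_p(\xi)$.

It follows that

$$
\mathcal E(u)=\int_{\mathcal M}A_p(du)\,\mu(dp),\qquad\mathcal H=\{u\in L^2(\mu)\cap H^1_{\rm loc}(\mathcal M):\mathcal E(u)<\infty\},
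$$

is a closed form. If $C_c^\infty(\mathcal M)$ is dense in $\mathcal H$, it is a regular, strongly local Dirichlet form and defines a conservative $\mu$-symmetric diffusion (Fukushima *et al.* (2011)). By cutoff and mollification, this density holds when $A$ is dual to a continuous complete Riemannian metric.

**THEOREM 2.4 (Diffusion on the identified set).** *Suppose Assumptions A and B.*

- (i) *If $\mathcal M$ is connected, the procedure has exact order $n$.*
- (ii) *If $C_c^\infty(\mathcal M)$ is dense in $\mathcal H$, the finite-dimensional distributions of the stationary process $(\theta_{\lfloor nt\rfloor})_{t\ge0}$ converge to those of the stationary diffusion associated with $(\mathcal E,\mathcal H)$.*

PROOF. By B(i), $\kappa_{n,l}$ is bounded below for $\theta$ in a tube and bounded $\Delta$. Compare both $f(\theta)$ and $f(\theta+\varepsilon v)$ with $f(\theta+\varepsilon\Delta)$, and average over $\Delta$ in the unit ball of $E_l$. This proves (2.3). By B(ii) and reversibility, $\mathcal E_n(\varphi)\lesssim1/n$ for $\varphi\in C_c^\infty(\Theta)$. Thus (i) follows from Theorem 2.1 and Lemma 2.1(ii).

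For (ii), let $g$ be bounded and continuous, let $s>0$, and put $u_n=(s+n(1-P_n))^{-1}g$. Both $\sup|u_n|$ and $n\mathcal E_n(u_n)$ are bounded. By Lemma 2.2, on each cell

$$
u_n=\bar u_n(x)+\varepsilon\chi_n(x,h),
$$

with $\bar u_n$ bounded in $H^1(O)$ and $\chi_n$ bounded in $L^2$. Take a countable cover by bases and a diagonal subsequence. Then $\bar u_n\to u$ weakly in $H^1$ and strongly in $L^2$, and $\chi_n\to\chi$ weakly in $L^2_{\rm loc}$. The limits $u$ agree on overlaps and define a bounded function in $H^1_{\rm loc}(\mathcal M)$.

Put $D_nf(\theta,\Delta)=\varepsilon^{-1}(f(\theta+\varepsilon\Delta)-f(\theta))$. In the coordinates $(x,h)$, translation by $\varepsilon\Delta$ converges in $C^1$ to $(x,h)\mapsto(x,h+J_p\Delta)$. Its increment in $x$, divided by $\varepsilon$, converges in $C^1$ to $dx(\Delta)$. Write the increment of $\bar u_n$ as an integral of its gradient, and change variables. We obtain

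$$
D_nu_n\to\beta:=\nabla_xu\cdot dx(\Delta)+\partial\chi \tag{2.8}
$$

weakly in $L^2$ on compact sets of $(x,h,\Delta)$, for each block. By lower semicontinuity, $\beta\in L^2(\mu(dp)\,\omega_p)$.

For $f\in C_c^\infty(\Theta)$ and $\zeta\in C_c^\infty(\Theta\times\mathbb R^q)$, test the resolvent equation with $f_n=f+\varepsilon\zeta(\theta,h_n(\theta))$:

$$
s\langle u_n,f_n\rangle+\tfrac12\mathbb E[D_nu_n\,D_nf_n]=\langle g,f_n\rangle.
$$

The $f_n$ are uniformly bounded and uniformly Lipschitz, with a common compact support. So $(D_nf_n)^2$ is uniformly integrable, by B(ii) and reversibility. By Schwarz's inequality and tightness, the expectation may be restricted to a compact set of $(\theta,h,\Delta)$ with a uniformly small error. On that set, the densities converge uniformly and $D_nf_n\to df\cdot\Delta+\partial\zeta$ uniformly. Therefore

$$
s\int uf\,d\mu+\frac12\iint\beta\,(df\cdot\Delta+\partial\zeta)\,d\omega_p\,d\mu=\int gf\,d\mu.
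$$

Taking $f=0$ shows that $\beta\perp\mathcal G_p$ for almost every $p$. By (2.8), $\beta$ is then the projection of $\nabla_xu\cdot dx(\Delta)$ on $\mathcal G_p^\perp$. Hence $u\in\mathcal H$ and

$$
s\int uf\,d\mu+\mathcal E(u,f)=\int gf\,d\mu\qquad(f\in C_c^\infty(\mathcal M)).
$$

By density, $u$ is the resolvent of $\mathcal E$ applied to $g$. This identifies the limit of $\langle g,u_n\rangle$ along the whole sequence.

Thus the spectral measures of $n(1-P_n)$ at $g$ have convergent Stieltjes transforms. Their masses converge to $\int g^2d\mu$, so they converge weakly. Let $T_t$ be the limiting semigroup. By polarization, whenever $t_n/n\to t$,

$$
\langle g',P_n^{t_n}g\rangle\to\int g'\,T_tg\,d\mu,\qquad\|P_n^{t_n}g-g'\|\to\|T_tg-g'\|_{L^2(\mu)}
$$

for all bounded continuous $g,g'$. The second limit follows from the first by expanding the square. We can choose $g'$ arbitrarily close to $T_tg$ in $L^2(\mu)$. The Markov property and induction on the number of time points finish the proof. $\square$

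### 2.5. Examples

*Example 2.1 (Additive models).* Let the blocks be complementary, and let $F(\theta)=\sum_lF_l(\theta^{(l)})$. Suppose Assumption A, that $\mathcal M$ is connected, that $F_1$ is not constant on $\mathcal M$, and that $\mathbb E|h|^2$ is bounded. In one step, $F_1$ either stays fixed or changes by the same amount as $F$. So $\mathcal E_n(\varphi)\lesssim1/n$ for each bounded Lipschitz function $\varphi$ of $F_1$. The Gibbs sampler has exact order $n$, however large the blocks are. This covers the first model in (1.2), for which the assumptions are checked as in Lemma 3.1 below.

*Example 2.2 (An inner product).* For the second model in (1.2), let $\perp$ denote rotation by a right angle. The fields $v^\perp\cdot\partial_u$ and $u^\perp\cdot\partial_v$ are neutral, and their bracket is $u\cdot\partial_u-v\cdot\partial_v$. These three fields are independent on the connected manifold $\{u^tv=\eta^*\}$, $\eta^*\ne0$. The order is $1$.

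*Example 2.3 (Normal steps).* Put $H=J_p^tIJ_p$. Suppose that Assumption B holds, with $\kappa_l(p,h,\cdot)$ the normal density with mean $-S_lJ_p^tIh$ and covariance $2S_l-S_lHS_l$. Here $S_l$ is the inverse on $E_l$ of a precision matrix, extended by zero. This is the usual form of the limit: the precision is $H$ for a Gibbs step, and the complete-data information for a regular DA step.

Put $S=L^{-1}\sum_lS_l$, and choose the extension $\tilde\xi$ with $J_pS\tilde\xi=0$. Then $\tilde\xi\cdot\Delta$ has mean zero given $h$. The measure $\omega_p$ is invariant under $(h,\Delta)\mapsto(h+J_p\Delta,-\Delta)$, so $\tilde\xi\cdot\Delta\perp\mathcal G_p$. Therefore $A_p(\xi)=\tilde\xi^tS\tilde\xi$. In other words,

$$
A\ \text{is dual to the restriction of }S^{-1}\text{ to }T\mathcal M. \tag{2.9}
$$

For a Gibbs sampler with complementary blocks, $S^{-1}$ is $L$ times the block-diagonal part of the Fisher information. For a single DA step, it is the complete-data Fisher information.

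*Example 2.4 (Random-walk Metropolis).* Take $L=1$ and the lazy Metropolis kernel with proposal $N(\theta,\varepsilon^2\Sigma)$. Assumption B follows directly from Assumption A. If $J_p\Sigma\tilde\xi=0$, then $\tilde\xi\cdot\Delta$ is independent of $J_p\Delta$ under the proposal. Hence

$$
A_p(\xi)=\tfrac12\,\omega_p(1)\,\tilde\xi^t\Sigma\tilde\xi,
$$

where $\omega_p(1)$ is the limiting probability of a move. This gives a diffusion limit near any compact identified set, flat or not.

## 3. Application to a cumulative probit model

### 3.1. The model and setting

Let the observations be i.i.d. from (1.1). Assume that $X$ is bounded and that its support spans $\mathbb R^{a\times b}$. For example, $X$ may indicate a random pair of a user and an item. Assume that $a\le b$ and that the true matrix $W^*$ has rank $a$. We write

$$
W=UV^t,\qquad U\in\mathbb R^{a\times k},\quad V\in\mathbb R^{b\times k},\quad k\ge a.
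$$

The prior of $\theta=(\alpha,U,V)$ is standard normal, truncated by the order constraint on $\alpha=(\alpha_2,\dots,\alpha_{c-1})$. The identified parameter is $F(\theta)=(\alpha,UV^t)$, so $q=c-2+ab$. We use the Gibbs sampler with blocks $\alpha$, $U$ and $V$, omitting the first if $c=2$.

**THEOREM 3.1 (Four regimes).** *In this setting, let $k>a$. For almost every sequence of observations, the Gibbs sampler has exact order*

$$
r_n=\begin{cases}n&\text{if }k\le b-2,\\ n/\log n&\text{if }k=b-1,\\ n^{1/2}&\text{if }k=b,\\ 1&\text{if }k\ge b+1.\end{cases}
$$

The two middle regimes come from rare updates at which $V$ is nearly singular, so that $U$ can move far. We first check the assumptions.

**LEMMA 3.1.** *Almost surely, Assumption A holds and all posterior moments of $h$ are bounded. The conditional moments of $U$ given $W$ are bounded uniformly for $W$ near $W^*$. If $k>a$, then $\mathcal M$ is connected.*

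PROOF. The log-likelihood $\ell_n$ is concave in $\eta=(\alpha,W)$ (Pratt (1981)). The information $I$ at $\eta^*$ is nonsingular: a null direction leaves every $\alpha_j+\operatorname{tr}(X^tW)$ unchanged, and $\alpha_1=0$ then forces it to vanish. By the uniform strong law for the first two derivatives, the maximum likelihood estimator satisfies $\hat\eta_n\to\eta^*$ and

$$
\ell_n(\hat\eta_n+\varepsilon h)-\ell_n(\hat\eta_n)\to-\tfrac12h^tIh
$$

locally uniformly. By concavity, for some $C$ and all $h$,

$$
\ell_n(\hat\eta_n+\varepsilon h)-\ell_n(\hat\eta_n)\le C-|h|/C. \tag{3.1}
$$

The prior density of $(U,W)$ is proportional to

$$
\det(UU^t)^{-b/2}\exp\{-\tfrac12|U|^2-\tfrac12\operatorname{tr}(W^t(UU^t)^{-1}W)\}. \tag{3.2}
$$

For $W$ near $W^*$, this is at most $C\exp\{-|U|^2/2-\operatorname{tr}((UU^t)^{-1})/C\}$. So the prior density of $\eta$ is continuous and positive near $\eta^*$, and $U$ and $(UU^t)^{-1}$ have bounded conditional moments there.

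Under both the prior and the posterior,

$$
V=W^t(UU^t)^{-1}U+GN_U^t. \tag{3.3}
$$

Here the columns of $N_U$ form an orthonormal basis of $\ker U$, and $G$ is a standard normal $b\times(k-a)$ matrix independent of $(\alpha,U,W)$. Thus $\theta$ is conditionally tight, uniformly for $\eta$ near $\eta^*$. By (3.1) and dominated convergence, we obtain A(ii), A(iii) and the moment bounds.

On $\mathcal M$, the matrix $U$ has rank $a$, which gives A(i). By (3.3), $\mathcal M$ is an affine bundle over the $a\times k$ matrices of rank $a$. That set is connected when $k>a$. $\square$

For $k\le b$, put $\nu=b-k+1$.

### 3.2. The lower bound in Theorem 3.1

There is nothing to prove for $k>b$, so let $a<k\le b$. Take $\varphi=\sin U_{11}$, which only the $U$-step can change. Almost surely, $V$ has rank $k$ and $U=WV(V^tV)^{-1}$. The matrix $\hat U=\hat W_nV(V^tV)^{-1}$ depends only on $V$, and

$$
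|U-\hat U|\le\varepsilon|h|/\sigma,
$$

where $\sigma$ is the smallest singular value of $V$. A conditional expectation minimizes the mean square error, so

$$
\mathcal E_n(\varphi)\lesssim\mathbb E\min\{1,\varepsilon^2|h|^2/\sigma^2\}.
$$

The event that $W$ lies outside a small fixed neighborhood of $W^*$ has probability $O(1/n)$, and we discard it.

By (3.3), in orthonormal bases depending on $(U,W)$,

$$
V=\begin{pmatrix}V_1&G_1\\0&G_2\end{pmatrix},\qquad|V_1^{-1}|\lesssim|U|.
$$

Here $V_1$ is $a\times a$. The matrices $G_1$ and $G_2$ are standard normal, independent of each other and of $(\alpha,U,W)$, and $G_2$ is $(b-a)\times(k-a)$. Block triangular inversion gives

$$
\sigma^{-2}\lesssim(1+|U|)^2(1+|G_1|)^2\,\{1+\operatorname{tr}((G_2^tG_2)^{-1})\}.
$$

Each diagonal entry of $(G_2^tG_2)^{-1}$ is the inverse squared distance from one column to the span of the others. It therefore has the law of $1/\chi^2_\nu$.

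The variable $Z=|h|(1+|U|)(1+|G_1|)$ is independent of $G_2$, and it has a bounded second moment on the retained event. Since $\min\{1,Z^2s\}\le(1+Z^2)\min\{1,s\}$,

$$
\mathcal E_n(\varphi)\lesssim\varepsilon^2+\mathbb E\min\{1,\varepsilon^2/\chi_\nu^2\}
\lesssim\varepsilon^2+\int_0^1\min\{1,\varepsilon^2/t^2\}\,t^{\nu-1}dt.
$$

The right-hand side has order $\varepsilon$ for $\nu=1$, order $\varepsilon^2\log(1/\varepsilon)$ for $\nu=2$, and order $\varepsilon^2$ for $\nu\ge3$. In each case it is $O(1/r_n)$, and Lemma 2.1(ii) applies. $\square$

### 3.3. The upper bound in Theorem 3.1

We prove (2.2) at an arbitrary point $(\alpha^*,U^0,V^0)\in\mathcal M$. Write $u_1,\dots,u_a\in\mathbb R^k$ for the rows of $U$, and $\hat w_1,\dots,\hat w_a\in\mathbb R^b$ for those of $\hat W_n$, all regarded as column vectors. The $i$th row of $W$ is then $Vu_i$. Let $O_r$ be the set of $U$ with $|u_i-u_i^0|<r$ for every $i$, and take $r$ small.

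*Step 1: reduction to a function of $U$.* Put $\tilde G=VN_{U^0}$. Then $x=(U,\tilde G)$ and $F$ form a chart over $O_{2r}$. For a large $R$, let

$$
T=\{U\in O_{2r},\ |\tilde G|\le R,\ |h_\alpha|\le R,\ |h_W|\le R\}.
$$

By (2.1), for each block $l$ there is a function $f_l$, not depending on that block, such that

$$
\int_T(f-f_l)^2d\pi_n\lesssim\mathcal E_n(f). \tag{3.4}
$$

In the coordinates $(U,\tilde G,h_\alpha,h_W)$, the set $T$ is a product and $\pi_n$ is comparable to Lebesgue measure. By (3.4), $f$ is close to its Lebesgue average over $h_\alpha$, and also to its average over $(\tilde G,h_W)$. These averages are commuting projections. Their composition gives a function $g(U)$ with

$$
\int_T(f-g(U))^2d\pi_n\lesssim\mathcal E_n(f). \tag{3.5}
$$

*Step 2: a jump kernel for one row.* Fix $i$ and the rows other than $u=u_i$. Let $\Omega_V$ be the set of $u$ for which $(U,V)$ satisfies the constraints defining $T$. For any constant $s$,

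$$
\int_{\Omega_V}(g-s)^2du\ge\frac1{2|\Omega_V|}\iint_{\Omega_V^2}(g(u)-g(u'))^2du\,du'.
$$

Take $s$ to be the function $f_l(\alpha,V)$ of the $U$-block. Use (3.4) and (3.5), and integrate out $\alpha$. Writing $U_{-i}$ for the other rows, we get

$$
\int(g(u)-g(u'))^2\,\mathcal K(u,u')\,du\,du'\,dU_{-i}\lesssim\mathcal E_n(f),
\qquad
\mathcal K(u,u')=\varepsilon^{-ab}\int\frac{1_{\{u,u'\in\Omega_V\}}}{|\Omega_V|}\,dV. \tag{3.6}
$$

Let $\mathcal C$ be the cone of vectors $\delta\in\mathbb R^k$ whose distance to the row space of $U^0$ exceeds $|\delta|/2$. It is open, and nonempty because $k>a$. Suppose that both matrices lie in $O_{2r}$, that $\delta=u'-u\in\mathcal C$, and that $\rho=|\delta|\ge\varepsilon$. We claim that

$$
\mathcal K(u,u')\gtrsim\begin{cases}\varepsilon^\nu\rho^{-k-\nu}&\text{if }k\le b,\\ 1&\text{if }k>b.\end{cases} \tag{3.7}
$$

Complete $u_1,\dots,u_a,\delta/\rho$ to a basis of $\mathbb R^k$ by an orthonormal basis of their orthogonal complement. For small $r$, the basis matrix and its inverse are uniformly bounded. Parametrize $V$ by the images $z_1,\dots,z_k\in\mathbb R^b$ of this basis.

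Choose fixed unit vectors $e_{a+1},\dots,e_k\in\mathbb R^b$ as follows. If $k\le b$, take them orthonormal and orthogonal to the rows of $W^*$. If $k>b$, choose them so that $e_{a+2},\dots,e_k$ and the rows of $W^*$ span $\mathbb R^b$. For a small constant $c_0>0$, restrict the integral defining $\mathcal K$ to

$$
|z_j-\hat w_j|\le\varepsilon\quad(j\le a),\qquad
\Big|\frac\rho\varepsilon z_{a+1}-e_{a+1}\Big|\le c_0,\qquad
|z_j-e_j|\le c_0\quad(j\ge a+2).
$$

This set of matrices $V$ has volume $\asymp\varepsilon^{ab}(\varepsilon/\rho)^b$. On it, $V$ is bounded and

$$
Vu'-\hat w_i=z_i-\hat w_i+\rho z_{a+1}=O(\varepsilon).
$$

So $u,u'\in\Omega_V$ once $R$ is large enough.

The set $\Omega_V$ is bounded and lies in $\{u:|Vu-\hat w_i|\le R\varepsilon\}$. If $k\le b$, then $\det(V^tV)^{1/2}\gtrsim\varepsilon/\rho$, and hence $|\Omega_V|\lesssim\varepsilon^{k-1}\rho$. This gives

$$
\mathcal K\gtrsim\varepsilon^{b-k+1}\rho^{-b-1}=\varepsilon^\nu\rho^{-k-\nu}.
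$$

If $k>b$, all $b$ singular values of $V$ are bounded below. Hence $|\Omega_V|\lesssim\varepsilon^b$ and $\mathcal K\gtrsim\rho^{-b}\gtrsim1$. This proves (3.7).

*Step 3: summation over scales.* Let $\delta^{(i)}$ be the matrix whose $i$th row is $\delta$ and whose other rows vanish. For $\rho\le r$, put

$$
\mathcal D_\rho=\sum_i\rho^{-k}\iint(g(U+\delta^{(i)})-g(U))^2dU\,d\delta.
$$

The integral is over $\delta\in\mathcal C$ with $\rho/2<|\delta|\le\rho$, and over $U$ with both arguments in $O_{2r}$.

This range of $\delta$ contains a ball of radius $2\tau\rho$, for a fixed $\tau>0$. Let $|e|\le\tau\rho$. Compare $g(U)$ and $g(U+e^{(i)})$ with $g(U+\delta^{(i)})$, and average over $\delta$ in the concentric ball of radius $\tau\rho$. This gives

$$
\int_{U,\,U+e^{(i)}\in O_r}(g(U+e^{(i)})-g(U))^2dU\lesssim\mathcal D_\rho.
$$

Any two points of $O_r$ are joined within $O_r$ by $O(1/\rho)$ such translations, changing one row at a time. By Schwarz's inequality, uniformly in $\rho$,

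$$
\rho^2\iint_{O_r^2}(g(U)-g(U'))^2dU\,dU'\lesssim\mathcal D_\rho. \tag{3.8}
$$

If $k>b$, then (3.6) and (3.7) give $\mathcal D_r\lesssim\mathcal E_n(f)$. If $k\le b$, sum over the disjoint scales $\rho=2^{-j}r\ge2\varepsilon$ to get

$$
\sum_\rho(\varepsilon/\rho)^\nu\mathcal D_\rho\lesssim\mathcal E_n(f).
$$

Moreover, $\sum_\rho\varepsilon^\nu\rho^{2-\nu}\asymp1/r_n$. In either case, (3.8) yields

$$
\iint_{O_r^2}(g(U)-g(U'))^2dU\,dU'\lesssim r_n\mathcal E_n(f).
$$

Together with (3.5), this is (2.2). Lemma 2.1(i) completes the proof of Theorem 3.1. $\square$

*Remark 1.* The same orders hold if the $U$- and $V$-steps are replaced by DA steps of Albert and Chib (1993), with the $\alpha$-step kept exact. Such a step draws the latent normal variables $z$ given $\theta$, and then draws the block given $z$ and the other blocks.

Conditioning on $z$ decreases the Dirichlet form, so the lower bound remains valid. The upper bound used only (3.4). Let $\theta,\theta'\in T$ differ in the block being updated. Their thresholds agree, so the conditional laws of $z$ have Kullback-Leibler divergence $O(n|W-W'|^2)=O(1)$. These laws therefore share a part whose mass is bounded below. Hence

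$$
(f(\theta)-f(\theta'))^2\lesssim e(\theta)+e(\theta'),
$$

where $e(\theta)$ is the conditional mean, given $\theta$, of $(f-\mathbb E[f\mid z,\theta\bmod E_l])^2$. Averaging over $\theta'$ in the slice of $T$ through $\theta$, and then over $\theta$, gives (3.4).

### 3.4. The case $k=a$

When $k=a$, the map $\theta\mapsto U$ identifies $\mathcal M$ with the group $GL(a)$.

**PROPOSITION 3.1.** *Let $k=a$. Almost surely, the stationary process $(U_{\lfloor nt\rfloor})_{t\ge0}$ converges in finite-dimensional distributions to a reversible diffusion on $GL(a)$. Its invariant density is proportional to*

$$
|\det U|^{-b}\exp\{-\tfrac12|U|^2-\tfrac12|U^{-1}W^*|^2\}.
$$

*Its form $A$ is dual to the metric $2L\,\|(dU)U^{-1}W^*\|_I^2$, where $\|\cdot\|_I$ is the norm given by the $W$-block of $I$.*

PROOF. The map $F$ is affine in each block. Its linear part in that block is uniformly injective for $\theta$ in a compact set with $F(\theta)$ near $\eta^*$. By (3.1) and dominated convergence, B(i) holds with the normal limit of Example 2.3. For such $\theta_0$, we have $|\Delta|\lesssim|h_n(\theta_0)|+|h_n(\theta_1)|$. The event that $F(\theta_0)$ is not near $\eta^*$ has probability $o(1/n)$. So Lemma 3.1 gives B(ii).

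Along $\mathcal M$, we have $(dU)V^t=-U(dV)^t=(dU)U^{-1}W^*$. Thus (2.9) gives the stated metric. It is right-invariant and hence complete. Theorem 2.4 applies, and (3.2) gives the invariant density. $\square$

## 4. Discussion

In a non-identified model, the Fisher information does not determine the order of a Gibbs sampler. Along the identified set, the chain can make moves of size one, and Lie brackets of these moves are reached in a bounded number of steps. This is why the two models in (1.2) behave differently. Under the conditions of Theorem 2.2, the absence of frozen functions, in its infinitesimal form, implies a bounded mixing time. Theorem 3.1 shows that orders strictly between $1$ and $n$ also occur, in a standard model.

By Theorem 2.1(ii), averages of the identified parameter converge quickly in all these regimes. Monitoring that parameter therefore gives little information about the others. This matters when unidentified quantities are of interest, as in partially identified models.

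The results have limits. The dimension is fixed, the constants are not tracked, and we consider only random scans from warm or stationary starts. The bracket condition is sufficient, and we do not claim that it is necessary. For a DA step, the metric in Example 2.3 is conditional on Assumption B, which has to be checked for the model at hand. We have not treated singular identified sets, such as those arising when $W^*$ has rank less than $a$.

## REFERENCES

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data, *J. Am. Stat. Assoc.*, **88**, 669–679.

Allaire, G. (1992). Homogenization and two-scale convergence, *SIAM J. Math. Anal.*, **23**, 1482–1518.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2026). Weak Poincaré inequalities for Markov chains: Theory and applications, *Ann. Appl. Probab.*, **36**.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models, *Ann. Statist.*, **52**, 869–894.

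Au, K. X., Graham, M. M. and Thiery, A. H. (2023). Manifold lifting: Scaling Markov chain Monte Carlo to the vanishing noise regime, *J. R. Stat. Soc. Ser. B*, **85**, 757–782.

Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities, *Ann. Appl. Probab.*, **28**, 2966–3001.

Christ, M., Nagel, A., Stein, E. M. and Wainger, S. (1999). Singular and maximal Radon transforms: Analysis and geometry, *Ann. of Math.*, **150**, 489–577.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition, de Gruyter, Berlin.

Gelfand, A. E. and Sahu, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models, *J. Am. Stat. Assoc.*, **94**, 247–253.

Gerencsér, B. (2019). Mixing time of an unaligned Gibbs sampler on the square, *Stochastic Process. Appl.*, **129**, 3570–3584.

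Gustafson, P. (2015). *Bayesian Inference for Partially Identified Models*, CRC Press, Boca Raton.

Hirsch, M. W. (1976). *Differential Topology*, Springer, New York.

Kamatani, K. (2013). Weak consistency of Markov chain Monte Carlo methods, arXiv:1103.5679.

Kamatani, K. (2014a). Local consistency of Markov chain Monte Carlo methods, *Ann. Inst. Statist. Math.*, **66**, 63–74.

Kamatani, K. (2014b). Asymptotic properties of Monte Carlo strategies for a cumulative link model, *J. Japan Statist. Soc.*, **44**, 1–23.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, *Comm. Math. Phys.*, **104**, 1–19.

Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control*, **12**, 43–52.

Larsson, M. (2026). Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840.

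Lebeau, G. and Michel, L. (2015). Spectral analysis of hypoelliptic random walks, *J. Inst. Math. Jussieu*, **14**, 451–491.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation, *J. Am. Stat. Assoc.*, **94**, 1264–1274.

Lobry, C. (1972). Une propriété générique des couples de champs de vecteurs, *Czechoslovak Math. J.*, **22**, 230–237.

McCullagh, P. (1980). Regression models for ordinal data, *J. R. Stat. Soc. Ser. B*, **42**, 109–142.

Paquet, U., Thomson, B. and Winther, O. (2012). A hierarchical model for ordinal matrix factorization, *Stat. Comput.*, **22**, 945–957.

Pratt, J. W. (1981). Concavity of the log likelihood, *J. Am. Stat. Assoc.*, **76**, 103–106.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler, *Stat. Comput.*, **9**, 55–64.

Tougeron, J.-C. (1972). *Idéaux de Fonctions Différentiables*, Springer, Berlin.
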